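# Short Proofs for Abstraction-Based Output-Feedback Control with State-Based Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the framework of Schmuck and Zareian for *output-feedback* control against linear temporal logic (LTL) specifications over *unobservable* states, and give short proofs of its two main results. (I) Sound abstract controllers refine to sound controllers, provided the refinement uses only abstract histories that follow the abstract controller, and either chooses them coherently or relates each output to finitely many abstract outputs. (II) For a finite system, synthesis through a product universal co-Büchi automaton is sound and complete, provided models answer every output the system can produce. Both results use mild non-emptiness conventions. Small examples show that the statements as originally printed need these qualifications.

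The substantial step in (II) is to obtain a finite model from a controller with unbounded memory. The standard argument determinizes an ω-automaton and uses memoryless strategies in the resulting game. We instead attach a vector of ordinals to each history and keep finitely many minimal vectors. This argument gives no bound on the size of the model.

## I. Introduction

Abstraction-based control design replaces a dynamical system by a finite model, solves a temporal control problem on that model, and carries the solution back [2]. When only outputs are measured, there are two ways to proceed. One can build an observer for the original dynamics [5], or leave the uncertainty in the finite model and play a game with partial observation [3], [4].

Schmuck and Zareian [1] take the second route and let the specification refer to states that the controller never sees. Their framework rests on

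- (I) a *refinement theorem* [1, Thm. 1], which transfers abstract controllers to the original system, and
- (II) a *synthesis theorem* [1, Thm. 3], which states that abstract controllers can be read off soundly and completely from models of a product automaton.

We prove both. The proof of (I) in Sec. III uses one invariant in place of the four-part induction of [1].

The main simplification concerns (II), treated in Sec. IV. In [1] its proof passes through seven lemmas, and the existence of a finite model is left to bounded synthesis. The completeness of that method rests on determinization and on memoryless strategies in Rabin or parity games [6], [7]. We need one lemma, which spells out the language of the product, and one elementary proposition. The proposition folds a controller onto finitely many of its own histories, in such a way that a certain rank never increases. We import only König's lemma, the ordinal rank of a well-founded relation, and the translation of LTL that defines the product.

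Neither theorem holds word for word as printed, so we state our changes here.

1. In (II), a model must answer every output that the system can produce. This is required in the prose of [1, Sec. V-B], but is missing from the definition of a model.
2. In (I), only abstract histories that follow the abstract controller may be used, as in [1, Lem. 1(b)]. Any choice among them is allowed if each output is related to finitely many abstract outputs, which covers all finite abstractions. Otherwise, successive choices must extend one another.
3. Initial sets and predicate sets are non-empty, and the non-emptiness conditions of the refinement relation hold for each successor and each output. These conventions are used tacitly in [1].

App. C gives counterexamples to the printed statements.

## II. Preliminaries

**Notation.** We write $f:A\rightrightarrows B$ for a set-valued map. The sets of finite and infinite words over $\Sigma$ are $\Sigma^*$ and $\Sigma^\omega$, and $\varepsilon$ is the empty word. Every word counts as a prefix of itself.

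**Systems.** A *system* $S=(X,X_0,U,F,Y,H)$ has states $X$, initial states $\emptyset\ne X_0\subseteq X$, inputs $U$, outputs $Y$, transitions $F:X\times U\rightrightarrows X$, and an output map $H:X\rightrightarrows Y$ with non-empty values. It is *finite* if $X$, $U$ and $Y$ are. An input $u$ is *enabled* in $x$ if $F(x,u)\neq\emptyset$.

**Trace Semantics.** An *execution* is a sequence $x_0y_0u_0x_1y_1u_1\dots$, either infinite or ending in some $y_k$, with
$$x_0\in X_0,\qquad y_i\in H(x_i),\qquad x_{i+1}\in F(x_i,u_i).$$
Deleting its outputs gives its *path*, and deleting its states gives its *external sequence*. A *history* is a string $y_0u_0\dots u_{k-1}y_k$. The histories of finite executions form the set $\mathrm{EPrefs}(S)$.

We identify a word $w=(y_0,u_0)(y_1,u_1)\dots$ over $Y\times U$ with the string $y_0u_0y_1u_1\dots$. Thus $wy$ is a history when $w$ is finite, and $\sigma u$ is a word when $\sigma$ is a history.

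**Control Strategies.** A *controller* is a partial map $\mathcal C$ from $\mathrm{EPrefs}(S)$ to $U$. It is *non-empty* if it is defined somewhere. A string $y_0u_0y_1\dots$ *follows* $\mathcal C$ if $u_i=\mathcal C(y_0u_0\dots y_i)$ for every input $u_i$ in it. An execution whose external sequence follows $\mathcal C$ is called *closed-loop*, and so is its history if it is finite.

**Specifications.** An LTL formula $\psi$ defines a language $[\![\psi]\!]\subseteq(\Upsilon\times\Lambda)^\omega$, where $\Upsilon$ and $\Lambda$ are finite sets of input and state predicates. It is interpreted through maps $P_\Upsilon:U\rightrightarrows\Upsilon$ and $P_\Lambda:X\rightrightarrows\Lambda$ with non-empty values. For an infinite path $\pi=x_0u_0x_1\dots$, the set $P(\pi)$ consists of all words $(\mu_0,\lambda_0)(\mu_1,\lambda_1)\dots$ with $\mu_i\in P_\Upsilon(u_i)$ and $\lambda_i\in P_\Lambda(x_i)$.

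**Control Problem.** The set $\mathcal W(S,\psi,P)$ of *sound* controllers consists of all $\mathcal C$ with the following properties.

- **(W1)** If a finite closed-loop execution has history $\sigma$ and last state $x$, then $\mathcal C(\sigma)$ is defined and enabled in $x$.
- **(W2)** The path $\pi$ of every infinite closed-loop execution satisfies $P(\pi)\subseteq[\![\psi]\!]$.

This is the definition of [1] written in terms of executions, with (W1) being feedback-composability.

## III. Sound Abstraction-Based Output-Feedback Control

This section relates a system $S$ to a system $\hat S=(\hat X,\hat X_0,\hat U,\hat F,\hat Y,\hat H)$. Both may be infinite.

**Sound Abstractions.** We recall [1, Def. 1], with non-emptiness read pointwise.

**Definition 1.** Maps $\alpha:X\rightrightarrows\hat X$, $\beta:\hat U\rightrightarrows U$ and $\gamma:Y\rightrightarrows\hat Y$ make $\hat S$ a *sound abstraction* of $S$ if

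- **(A1)** $\emptyset\neq\alpha(x)\subseteq\hat X_0$ for all $x\in X_0$,

and, for all $x\in X$ and $\hat x\in\alpha(x)$,

- **(A2)** for every $\hat u$ enabled in $\hat x$,
  - (i) $\beta(\hat u)$ is a non-empty set of inputs enabled in $x$, and
  - (ii) $\emptyset\neq\alpha(x')\subseteq\hat F(\hat x,\hat u)$ for all $u\in\beta(\hat u)$ and $x'\in F(x,u)$;
- **(A3)** $\emptyset\neq\gamma(y)\subseteq\hat H(\hat x)$ for all $y\in H(x)$.

**Sound Abstract Specifications.** The next notion is [1, Def. 2].

**Definition 2.** The pair $(\hat\psi,\hat P)$ is a *sound abstract specification* for $(\psi,P)$ if the following holds for every infinite path $\pi=x_0u_0x_1\dots$ of $S$ and all $\hat u_0\hat u_1\dots$ with $u_i\in\beta(\hat u_i)$. If $\hat P(\hat x_0\hat u_0\hat x_1\dots)\subseteq[\![\hat\psi]\!]$ for every choice of $\hat x_i\in\alpha(x_i)$, then $P(\pi)\subseteq[\![\psi]\!]$.

**Sound Controller Refinement.** Fix a controller $\hat{\mathcal C}$ for $\hat S$. For a history $\sigma=y_0u_0\dots y_k$, let $\Omega(\sigma)$ be the set of histories $\hat y_0\hat u_0\dots\hat y_k$ that follow $\hat{\mathcal C}$ and satisfy $\hat y_i\in\gamma(y_i)$ and $u_i\in\beta(\hat u_i)$ throughout.

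A controller $\mathcal C$ is a *refinement* of $\hat{\mathcal C}$ if each of its closed-loop histories $\sigma$ has a *witness* $\hat\sigma\in\Omega(\sigma)$ with
$$\mathcal C(\sigma)\in\beta\big(\hat{\mathcal C}(\hat\sigma)\big).\tag{1}$$
The refinement is *coherent* if the witnesses can be chosen so that the witness of each history extends the witnesses of its prefixes.

**Theorem 1 (Refinement).** *Let $\hat S$ and $(\hat\psi,\hat P)$ be sound in the sense of Defs. 1 and 2, and let $\hat{\mathcal C}\in\mathcal W(\hat S,\hat\psi,\hat P)$. Then $\hat{\mathcal C}$ has a coherent refinement, and every coherent refinement lies in $\mathcal W(S,\psi,P)$. If every set $\gamma(y)$ is finite, then every refinement lies in $\mathcal W(S,\psi,P)$.*

The proof uses the following invariant, which is checked in App. A.

**Lemma 1.** *Under the premises of Thm. 1, let $x_0y_0u_0\dots x_ky_k$ be an execution of $S$ with history $\sigma$, and let $\hat y_0\hat u_0\dots\hat y_k\in\Omega(\sigma)$. Then all $\alpha(x_i)$ are non-empty, and $\hat x_0\hat y_0\hat u_0\dots\hat x_k\hat y_k$ is a closed-loop execution of $\hat S$ under $\hat{\mathcal C}$ for every choice of $\hat x_i\in\alpha(x_i)$.*

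*Proof of Thm. 1.* Take an execution with history $\sigma$ and last state $x$, and let $\hat\sigma\in\Omega(\sigma)$. By Lem. 1 and (W1), the input $\hat{\mathcal C}(\hat\sigma)$ is defined and enabled in some state of $\alpha(x)$. By (A2.i), $\beta(\hat{\mathcal C}(\hat\sigma))$ is a non-empty set of inputs enabled in $x$. Hence every refinement satisfies (W1).

The same observation yields a coherent refinement by recursion. Choose $\mathcal C(\sigma)$ as in (1), and give a closed-loop history $\sigma\,\mathcal C(\sigma)\,y$ the witness $\hat\sigma\,\hat{\mathcal C}(\hat\sigma)\,\hat y$ for some $\hat y\in\gamma(y)$. Such a $\hat y$ exists by (A2.ii) and (A3). The first witness exists by (A1) and (A3).

For (W2), take an infinite closed-loop execution with path $\pi=x_0u_0x_1\dots$ and histories $\sigma_0,\sigma_1,\dots$. The non-empty sets $\Omega(\sigma_k)$ are the levels of a tree under the prefix order. This tree has an infinite branch. For a coherent refinement, the witnesses form one. If all $\gamma(y)$ are finite, the levels are finite because $\hat{\mathcal C}$ determines the inputs, and König's lemma applies.

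Let $\hat u_0\hat u_1\dots$ be the inputs on this branch. By Lem. 1, every sequence $\hat x_0\hat u_0\hat x_1\dots$ with $\hat x_i\in\alpha(x_i)$ is the path of a closed-loop execution of $\hat S$. All its predicate sequences therefore satisfy $\hat\psi$, and Def. 2 gives $P(\pi)\subseteq[\![\psi]\!]$. ∎

## IV. Output-Feedback Controller Synthesis

From now on only the finite abstraction occurs. We drop the hats, let $S$ be a finite system, and abbreviate $\mathcal W(S,\psi,P)$ to $\mathcal W$.

### A. Preliminaries

**Transition Systems.** A *transition system* $(Q,Q_0,\Sigma,\delta)$ has a finite state set $Q$, initial states $Q_0$, and transitions $\delta:Q\times\Sigma\rightrightarrows Q$. A *run* on a finite or infinite word $a_0a_1\dots$ is a sequence $q_0q_1\dots$ with $q_0\in Q_0$ and $q_{i+1}\in\delta(q_i,a_i)$ for every letter $a_i$. The *words* of the system are those that have a run.

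The system is *deterministic* if it has one initial state and all sets $\delta(q,a)$ have at most one element. It is *complete* if every infinite word has a run.

**Universal Co-Büchi Automata.** A universal co-Büchi automaton (UCA) $\mathcal A$ is a transition system with a set $\mathcal F\subseteq Q$ of *rejecting* states. It *accepts* an infinite word if every run on that word visits $\mathcal F$ finitely often. For a finite word $w$, let $R(w)$ be the set of states in which the runs of $\mathcal A$ on $w$ end.

For every LTL formula $\psi$ there is a complete UCA $\mathcal A_\psi$ that accepts exactly $[\![\psi]\!]$, see [6]. We use nothing else about $\psi$.

**Models of UCAs.** A deterministic transition system $M$ is a *model* of $\mathcal A$ if every word of $M$ is a prefix of an accepted word. The model is *maximal*, in the sense of [1], if every word of $M$ that $M$ cannot extend is a word of $\mathcal A$ that $\mathcal A$ cannot extend. Infinite words count as non-extendable.

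### B. Folding a Tree into a Finite Model

The next proposition replaces the appeal to bounded synthesis. The idea is to measure, for each history and each automaton state, how many visits to $\mathcal F$ may still lie ahead. It is harmless to exchange the current history for one whose measures are all at most as large. Finitely many histories suffice for all such exchanges.

**Proposition 1 (Folding).** *Let $\mathcal A$ be a UCA over $\Sigma$. Let $V\subseteq\Sigma^*$ be non-empty and prefix-closed, and suppose that $\mathcal A$ accepts every infinite word whose finite prefixes all lie in $V$. Then there are a finite set $Z\subseteq V$ and a map $[\,\cdot\,]:V\to Z$ such that the deterministic transition system $M$ with states $Z$, initial state $[\varepsilon]$ and transitions*
$$z\xrightarrow{\ a\ }[za]\qquad(z\in Z,\ za\in V)$$
*has the following properties.*

*(a) If a finite word $w$ leads $M$ to $z$, then $R(w)=R(z)$.*

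*(b) Every infinite word of $M$ is accepted by $\mathcal A$.*

*Proof.* ▶ *Ranks.* Consider the graph on the pairs $(v,q)$ with $v\in V$ and $q\in R(v)$, with an edge
$$(v,q)\to(va,q')\qquad\text{whenever } va\in V \text{ and } q'\in\delta(q,a).$$
Mark this edge if $q\in\mathcal F$. An infinite path in the graph is the tail of a run on an accepted word, so it has finitely many marked edges.

Write $n\succ n'$ if some path from $n$ to $n'$ contains a marked edge. There is no infinite $\succ$-chain, so
$$\rho(n)=\sup\{\rho(n')+1\mid n\succ n'\}$$
defines an ordinal for every vertex $n$. For an edge $n\to n'$, the relation $n'\succ n''$ implies $n\succ n''$. Hence $\rho$ does not increase along edges, and it strictly decreases along marked edges.

▶ *Representatives.* For $z,v\in V$, write $z\sqsubseteq v$ if
$$R(z)=R(v)\quad\text{and}\quad\rho(z,q)\le\rho(v,q)\ \text{ for all } q\in R(v).$$
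We claim that some finite $Z\subseteq V$ contains, for every $v\in V$, an element $[v]\sqsubseteq v$.

Otherwise we could choose $v_0,v_1,\dots$ with $v_i\not\sqsubseteq v_j$ for all $i<j$. Pass to an infinite subsequence on which $R(v_i)$ is constant. Every infinite sequence of ordinals has an infinite non-decreasing subsequence: take a least term, then a least later term, and so on. Applying this once for each of the finitely many $q\in R(v_i)$ leaves a $\sqsubseteq$-chain, which is a contradiction.

▶ *Folding.* Property (a) follows by induction on $w$. Indeed, $R([\varepsilon])=R(\varepsilon)$, and $R(w)=R(z)$ implies $R(wa)=R(za)=R([za])$.

For (b), let $z_0z_1\dots$ be the run of $M$ on $a_0a_1\dots$, and let $q_0q_1\dots$ be any run of $\mathcal A$ on this word. By (a) we have $q_k\in R(z_k)$, so $(z_k,q_k)\to(z_ka_k,q_{k+1})$ is an edge. Since $z_{k+1}\sqsubseteq z_ka_k$,
$$\rho(z_{k+1},q_{k+1})\ \le\ \rho(z_ka_k,q_{k+1})\ \le\ \rho(z_k,q_k).$$
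The second inequality is strict whenever $q_k\in\mathcal F$. A non-increasing sequence of ordinals decreases only finitely often, so the run visits $\mathcal F$ finitely often. ∎

### C. Soundness and Completeness

**Combining $S$ and $\mathcal A_\psi$.** We use the product of [1, Def. 3], correcting the misprint that applies $P_\Lambda$ to an output.

**Definition 3.** Let $\mathcal A_\psi=(Q,Q_0,\Upsilon\times\Lambda,\delta,\mathcal F)$. The UCA $\mathcal A_\times$ over $Y\times U$ has states $(X\times Q)\cup\{\bot\}$, initial states $X_0\times Q_0$, and rejecting states $(X\times\mathcal F)\cup\{\bot\}$. The state $\bot$ loops on every letter. On the letter $(y,u)$, a state $(x,q)$ has

- no successor if $y\notin H(x)$;
- the successor $\bot$ if $y\in H(x)$ and $F(x,u)=\emptyset$;
- otherwise, all successors $(x',q')$ with $x'\in F(x,u)$ and $q'\in\delta(q,(\mu,\lambda))$ for some $\mu\in P_\Upsilon(u)$ and $\lambda\in P_\Lambda(x)$.

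Call an infinite word $w=y_0u_0y_1u_1\dots$ *blocking* if, for some $k$, an execution with history $y_0u_0\dots y_k$ ends in a state where $u_k$ is not enabled. Call $w$ *violating* if it is the external sequence of an execution whose path $\pi$ has $P(\pi)\not\subseteq[\![\psi]\!]$.

The following lemma, proved in App. B, unpacks Def. 3. From here on, $R$ refers to $\mathcal A_\times$.

**Lemma 2.** *(a) A state $x$ is the last state of an execution with history $wy$ if and only if $y\in H(x)$ and $(x,q)\in R(w)$ for some $q$.*

*(b) An infinite word is accepted by $\mathcal A_\times$ if and only if it is neither blocking nor violating.*

**Extracting a Control Strategy.** Induced controllers are those of [1, Def. 5]. Responsiveness is the condition that we add.

**Definition 4.** Let $M$ be a model of $\mathcal A_\times$. An *answer* to a history $\sigma$ is an input $u$ such that $\sigma u$ is a word of $M$. A controller is *induced* by $M$ if it selects an answer for each $\sigma\in\mathrm{EPrefs}(S)$ that has one, and is undefined elsewhere. The model is *responsive* if every $wy\in\mathrm{EPrefs}(S)$ for which $w$ is a word of $M$ has an answer.

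**Theorem 2 (Synthesis).** *Let $S$ be a finite system with $X_0\ne\emptyset$, and let $\psi$ be an LTL formula interpreted through predicate maps with non-empty values.*

*(i) Every responsive model of $\mathcal A_\times$ induces a non-empty controller, and all controllers it induces lie in $\mathcal W$.*

*(ii) If $\mathcal W\neq\emptyset$, then $\mathcal A_\times$ has a finite responsive maximal model.*

*Consequently, $\mathcal W=\emptyset$ if and only if no responsive maximal model induces a non-empty controller.*

For a given responsive maximal model, part (i) contains both assertions of [1, Thm. 3]. Part (ii) shows that such a model exists whenever the control problem is solvable, even if we start from a controller with infinite memory.

*Proof.* ▶ (i) Let $M$ be a responsive model. Selecting answers gives an induced controller, which is non-empty because the outputs of initial states have answers.

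Let $\mathcal C$ be any induced controller, and let $\sigma=wy$ be a closed-loop history. Then $w$ is empty or ends with an answer selected by $\mathcal C$, so it is a word of $M$. By responsiveness, $\mathcal C(\sigma)$ is defined. The word $\sigma\,\mathcal C(\sigma)$ of $M$ is a prefix of an accepted word, which is not blocking by Lem. 2(b). This gives (W1).

The external sequence of an infinite closed-loop execution is then an infinite word of $M$. It is accepted and hence not violating, which gives (W2).

▶ (ii) Let $\mathcal C\in\mathcal W$ and consider the prefix-closed set
$$V=\{\varepsilon\}\cup\{\sigma\,\mathcal C(\sigma)\mid\sigma\text{ is a closed-loop history}\}\subseteq(Y\times U)^*.$$
An infinite word whose finite prefixes lie in $V$ follows $\mathcal C$. By (W1), (W2) and Lem. 2(b), it is accepted. Let $M$ be the finite system given by Prop. 1.

Suppose that $w$ leads $M$ to $z$. Since $R(w)=R(z)$, Lem. 2(a) gives
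$$wy\in\mathrm{EPrefs}(S)\iff zy\in\mathrm{EPrefs}(S).$$
For any such $y$, the history $zy$ is closed-loop, so $M$ has a transition from $z$ on $(y,\mathcal C(zy))$. Thus $wy$ has an answer, as responsiveness requires.

At least one such $y$ exists, by $X_0\neq\emptyset$ if $z=\varepsilon$ and by (W1) otherwise. So $R(w)\ne\emptyset$, and $M$ can extend $w$. Every finite word of $M$ therefore extends to an infinite one. Every infinite word of $M$ is accepted by Prop. 1(b), and is a word of $\mathcal A_\times$ by König's lemma. Hence $M$ is a maximal model. ∎

**Computing a Model.** In the proof of (ii) we may instead extend $\mathcal C$ arbitrarily to all histories and let $V$ consist of all finite words that follow the extension. By (W1), this adds no closed-loop execution. Prop. 1 then yields a *Mealy machine*, with exactly one transition for each state and output, all of whose infinite words are accepted.

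Every such machine is a responsive model. A given Mealy machine has only accepted infinite words exactly when its product with $\mathcal A_\times$ has no reachable cycle through a rejecting state. Enumerating Mealy machines by size therefore finds a sound controller whenever $\mathcal W\neq\emptyset$.

This search does not stop when $\mathcal W=\emptyset$. Stopping it requires a size bound such as those of [6], [7]. Such a bound is not part of [1, Thm. 3], and we do not reprove it.

## V. Related Work

The framework, the product automaton and the intended theorems are due to Schmuck and Zareian [1]. Lem. 2(b) restates their Prop. 4, and Lem. 1 condenses their Lem. 1. Their completeness argument follows a single accepted sequence into a given model. Ours builds the model from the whole closed loop. We do not revisit their grid-based abstraction [1, Thm. 2].

The induction behind Lem. 1 goes back to Reissig, Weber and Rungger [2], with output-feedback variants in [3], [4]. Sending disabled inputs to a forbidden state is suggested in [3, Rem. 2]. Bozianu, Dima and Filiot [10, Sec. 4] reduce LTL synthesis under partial observation to universal co-Büchi tree automata, and quote the existence of finite-state solutions as known.

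That finite memory suffices for ω-regular objectives is the classical theorem of Büchi and Landweber [11], so the novelty we claim for Prop. 1 lies only in its proof. The algorithms of Kupferman and Vardi [6] and of Schewe and Finkbeiner [7] avoid determinization when they run. Their completeness proofs still rely on the constructions of Safra [8] or Piterman [9], which also give them explicit size bounds.

The ingredients of our proof are known. The function $\rho$ is a co-Büchi progress measure in the sense of Klarlund [12], and its integer version is the annotation used in [7]. Passing to a history of least rank is a standard way to prove memoryless determinacy, see Emerson and Jutla [13]. The finiteness of $Z$ is Dickson's lemma [14] for ordinals.

Closest in method are Casares and Ohlmann [15] and Bouyer, Le Roux and Thomasset [16], who obtain locally finite or finite memory from well-quasi-orders. Prop. 1 applies this principle to rank vectors indexed by the states of a universal automaton. We are not aware of an earlier use of these vectors to remove determinization from the completeness proof.

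## Appendix

### A. Proof of Lem. 1

We use induction on $k$. For $k=0$, (A1) gives $\emptyset\ne\alpha(x_0)\subseteq\hat X_0$.

For $k>0$, the abstract sequence up to $\hat y_{k-1}$ is a closed-loop execution by the induction hypothesis. By (W1), $\hat u_{k-1}$ is enabled in $\hat x_{k-1}$, so (A2.ii) gives $\emptyset\ne\alpha(x_k)\subseteq\hat F(\hat x_{k-1},\hat u_{k-1})$.

In both cases, (A3) gives $\hat y_k\in\gamma(y_k)\subseteq\hat H(\hat x_k)$ for every $\hat x_k\in\alpha(x_k)$. The resulting execution is closed-loop by the definition of $\Omega$. ∎

### B. Proof of Lem. 2

▶ (a) A run on $w$ that ends in $(x,q)$ never visits $\bot$. Its first components, together with $w$ and an output $y\in H(x)$, form an execution.

Conversely, take an execution with history $wy$ and states $x_0,\dots,x_k$. Pick $\mu_i\in P_\Upsilon(u_i)$ and $\lambda_i\in P_\Lambda(x_i)$ for $i<k$. Since $\mathcal A_\psi$ is complete, it has a run $q_0\dots q_k$ on these predicates. Then $(x_0,q_0)\dots(x_k,q_k)$ is a run on $w$.

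▶ (b) Let $w$ be infinite. By (a) and Def. 3, some run on $w$ enters $\bot$ exactly when $w$ is blocking. Such a run visits rejecting states infinitely often.

The runs on $w$ that avoid $\bot$ are exactly the sequences $(x_0,q_0)(x_1,q_1)\dots$ in which the $x_i$ are the states of an execution with external sequence $w$, and $q_0q_1\dots$ is a run of $\mathcal A_\psi$ on a predicate sequence of its path. As $\mathcal A_\psi$ accepts exactly $[\![\psi]\!]$, one of them visits $X\times\mathcal F$ infinitely often exactly when $w$ is violating. ∎

### C. Counterexamples to the Printed Statements

**Responsiveness.** Let $X=X_0=Y=\{0,1\}$, $U=\{u\}$ and $F(x,u)=H(x)=\{x\}$. Let $\psi$ be "always $p$", with $p$ true only in state $0$. Then $\mathcal W=\emptyset$. However, a single state with a loop on $(0,u)$ is a maximal model and induces a non-empty controller. This contradicts [1, Thm. 3(i)] as printed.

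Reading "non-empty" as "defined on all closed-loop histories" does not help. If $p$ holds in both states, then $\mathcal W\neq\emptyset$, but the same model induces no such controller. This contradicts part (ii).

**The Refinement Rule.** Let $S$ have one state, one output $y$, and self-loops on two inputs $a$ and $b$. Let $\hat S$ be the same system, except that its state emits every element of a set $\hat Y\subseteq\mathbb N$. Take $\gamma(y)=\hat Y$, identity maps for $\alpha$ and $\beta$, and the specification "eventually $b$" on both systems.

The controller $\hat{\mathcal C}$ that plays $b$ at time $k$ exactly when $\hat y_0=k$ is sound. The controller $\mathcal C$ that always plays $a$ is not.

- For $\hat Y=\{0,1\}$, the controller $\mathcal C$ obeys the rule printed in [1], which does not require witnesses to follow $\hat{\mathcal C}$. At time $k$, use $\hat y_0\neq k$.
- For $\hat Y=\mathbb N$, it even obeys (1). At time $k$, use $\hat y_0=k+1$. So Thm. 1 needs either coherence or finiteness.

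**Non-Emptiness.** Let $S$ have one input, one output, $X_0=\{0\}$, $F(0,u)=\{0,1\}$ and $F(1,u)=\emptyset$. No controller satisfies (W1). With $\alpha(1)=\emptyset$, a single self-loop nevertheless meets the printed form of (A1)–(A3), which asks only that *some* successor have an abstract state. That abstraction has a sound controller for the specification "true".

Finally, let $S$ be a single self-loop whose state has no predicate. Then $\mathcal W\neq\emptyset$, since (W2) is vacuous. But the initial states of $\mathcal A_\times$ have no transitions, so a maximal model induces only the empty controller.
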